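# On the complexity of Jacobi-type algorithms with a priori working sets for singly linearly-constrained convex quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract** For any fixed family of working sets we determine, up to a logarithmic factor, the worst-case rate of Jacobi-type methods with polynomially bounded coefficients. The problems are strongly convex, with a quadratic plus block separable objective, one linear constraint, simple bounds, and blocks of arbitrary dimension. When the block condition number $\kappa$ is large, each digit of accuracy costs about $\sigma_+\sqrt\kappa$ iterations, where $\sigma_+$ is a geometric invariant of the family. It follows that placing each block in $r$ working sets, none larger than half of the problem, can save a factor of order $\sqrt r$ and essentially no more. Projective planes achieve this saving, while the family of all pairs saves at most a logarithm.

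**Keywords** Decomposition method · Jacobi-type iteration · Overlapping working sets · Lower complexity bounds

## 1 Introduction

We study the problem

$$\min_{x\in\mathcal F}\ f(x)=\tfrac12x^TQx+c^Tx+\sum_{i=1}^n h_i(x_i),\qquad \mathcal F=\{x:\ a^Tx=b,\ l\le x\le u\}.\tag{1}$$

The vector $x$ is split into $n$ blocks $x_i\in\mathbb R^{n_i}$, which may be scalars. The matrix $Q$ is symmetric positive semidefinite and each $h_i$ is convex and finite. The bounds may be infinite and $a$ may be zero. Support vector machine (SVM) training, mean-variance portfolio selection and the dual of the distributed minimization of a sum all have this form.

In a Jacobi-type method, subproblems on several working sets $W^1,\dots,W^M$ are solved simultaneously and their solutions are combined. Liuzzi, Palagi and Piacentini [8] proposed such a method, `CoJac`, for a general smooth objective on $\mathcal F$. Their working sets are chosen a priori, so data can be assigned to processors once and for all. They proved that limit points are stationary under the Pairwise Inclusion Property (PIP): any two indices lie in a common working set. They gave no rate and left the distributed implementation to future work.

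PIP forces small working sets to overlap heavily, and many different families satisfy it. We ask how fast a Jacobi-type method can be with a given family, and what is gained from the overlap.

Let $L$ bound the norms of the diagonal blocks of $Q$, let $\mu$ be the modulus of strong convexity, and put $\kappa=L/\mu$. Since $\|Q\|$ can equal $nL$, the accelerated gradient method needs order $\sqrt{n\kappa}$ iterations per digit in the worst case. Accelerated block methods on a fixed partition have the same worst case [10]. Arjevani and Shamir [1] proved a corresponding lower bound on communication rounds for data that are not replicated.

Other methods change the working sets along the iterations, either cyclically [9], through the gradient [2,11,17], or at random [4,5,13]. Fresh random blocks can be much better than a fixed partition [21]. Randomly placed data also save rounds, provided that enough samples are stored [7]. For fixed overlapping sets, the theory of subspace correction gives upper bounds through stable decompositions [15,22]. We know of no published result that gives the optimal rate for an arbitrary fixed family.

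We attach to every family $\mathcal W$ two numbers $\sigma(\mathcal W)\le\sigma_+(\mathcal W)\le\sqrt n$ and prove the following.

- A deterministic method with feasible iterates reduces the optimality gap by a factor $\varepsilon$ in $O((1+\sigma_+\sqrt\kappa)\log(1/\varepsilon))$ iterations. An iteration consists of one gradient evaluation and of simultaneous subproblems that share a scalar price.
- For large $\kappa$, no method that solves working set subproblems and combines the results with polynomially bounded coefficients is faster by more than a logarithmic factor.
- For purely quadratic problems without bounds, both statements hold with $\sigma$ in place of $\sigma_+$. The lower bound then allows each processor any basis-free computation with a polynomially bounded Lipschitz constant.
- If a block lies on average in $r$ sets, each containing at most $n/2$ blocks, then $\sigma^2\ge n/(8r)$. Projective planes, which satisfy PIP, have $\sigma_+^2\le 2n/r$. The family of all pairs has $\sigma^2\ge n/12$ for even $n\ge4$.

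The lower bounds use blocks of large dimension and a problem that depends on the family. They do not cover a family drawn at random after the problem has been fixed.

Several tools are borrowed. The acceleration scheme is that of [20], and second moments of a sampling are used as in [16]. The lower bounds start from Nesterov's chain [14] and use exponential weights as in [3]. Designs and expanders have been used to replicate data against slow processors [6,18].

Section 2 defines the two invariants and Sect. 3 the algorithm. Section 4 states the upper and lower bounds, which are proved in Appendix A. Section 5 evaluates the invariants on specific families.

## 2 Notation and definitions

Indices $i\in\{1,\dots,n\}$ refer to blocks. Subvectors and submatrices are written $x_W$ and $Q_{WW}$, and $\|x\|_Q^2=x^TQx$. For $\theta\in\mathbb R^n$, the vector $\theta\circ x$ has blocks $\theta_ix_i$. We write $\mathbf 1$ for the vector of ones, $h=\sum_ih_i$, $x^*$ for a solution of (1), and $f^*=f(x^*)$.

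**Assumption 1** The set $\mathcal F$ is nonempty, $\|Q_{ii}\|\le L$ for all $i$, $Q\succeq\mu_QI$, and each $h_i$ is $\mu_h$-strongly convex, with $\mu_Q,\mu_h\ge0$. Either $\mu=\mu_Q+\mu_h$ is positive, in which case $\kappa=L/\mu$, or all bounds are finite.

Throughout, $\mathcal W=\{W^1,\dots,W^M\}$ is a family of proper subsets that cover $\{1,\dots,n\}$. Its *overlap* is $\frac1n\sum_j|W^j|$.

**Definition 2.1** (*Defect*) The defect $\sigma(\mathcal W)$ is given by

$$\sigma(\mathcal W)^2=\inf\ \lambda_{\max}\Big(\sum_{j=1}^M\pi_j(\mathbf 1-\theta^j)(\mathbf 1-\theta^j)^T\Big),\tag{2}$$

where $\pi$ ranges over probability vectors and $\theta^j\in\mathbb R^n$ over vectors that vanish outside $W^j$. The *conic defect* $\sigma_+(\mathcal W)$ is obtained by also requiring $\theta^j\ge0$.

Taking $\theta^j=0$ shows that $\sigma^2\le\sigma_+^2\le n$. Taking the trace shows that $\sigma^2\ge1/n$. Formula (2) will produce the algorithm, and its dual will produce the hard problems.

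**Proposition 2.2** *We have*

$$\sigma(\mathcal W)=\max\ \min_j\ \operatorname{dist}\Big(\sum_{i=1}^nv_i,\ \operatorname{span}\{v_i:i\in W^j\}\Big),\tag{3}$$

*where the maximum is over $v_1,\dots,v_n\in\mathbb R^n$ with $\sum_i\|v_i\|^2=1$. The same formula gives $\sigma_+(\mathcal W)$ when the span is replaced by the convex cone generated by the same vectors.*

*Proof* Let $\mathcal C$ be the convex hull of the matrices $(\mathbf 1-\theta)(\mathbf 1-\theta)^T$ with $\theta$ allowed for some $j$. Replacing several vectors allowed for the same $j$ by their weighted mean does not increase a convex combination in the semidefinite order. Hence (2) equals $\inf_{C\in\mathcal C}\max_Y\operatorname{tr}(YC)$, where $Y\succeq0$ and $\operatorname{tr}Y=1$.

The set of such $Y$ is convex and compact. By the minimax theorem the value is therefore
$$\max_Y\min_j\inf_\theta\ (\mathbf 1-\theta)^TY(\mathbf 1-\theta).$$
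Writing $Y$ as the Gram matrix of $v_1,\dots,v_n$ gives both claims. □

## 3 An accelerated Jacobi-type algorithm

Each subproblem keeps its own copy of its variables. The copies are averaged with the following weights.

**Definition 3.1** (*Weight system*) A weight system with constants $(\beta_1,\beta_2)$ is a finite list of pairs $(\pi_j,\theta^j)$ such that $\pi_j>0$, the support $V^j$ of $\theta^j\in\mathbb R^n$ lies in some working set, and

$$\sum_j\pi_j\le1,\qquad\sum_j\pi_j\theta^j=\mathbf 1,\qquad\sum_j\pi_j\theta^j(\theta^j)^T\preceq\beta_1\mathbf 1\mathbf 1^T+\beta_2I.\tag{4}$$

It is *admissible* for Problem (1) if all $\theta^j$ are nonnegative, or if $h=0$ and there are no finite bounds.

**Proposition 3.2** *Every family has a weight system with constants $(8,18\sigma^2)$ and a nonnegative one with constants $(8,18\sigma_+^2)$. Both have at most $M+n$ pairs and satisfy $\pi_j\ge1/(2M+2n)$.*

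*Proof* See Appendix A. □

---

**Accelerated Jacobi-type (`AcJac`) Algorithm**

**Data.** A point $x^0\in\mathcal F$ and an admissible weight system. Set $z^0=x^0$ and $z^{j,0}=x^0_{V^j}$.

**For** $k=0,1,2,\dots$

1. Set $\tau_k=2/(k+2)$, $w^k=(1-\tau_k)x^k+\tau_kz^k$ and $g^k=Qw^k+c$.

2. Find a price $\nu\in\mathbb R$ and, **for each** $j$, a solution $z^{j,k+1}$ of
$$\min_{l_{V^j}\le y\le u_{V^j}}\ (g^k+\nu a)^T(\theta^j\circ y)+\frac{\tau_k}2\|\theta^j\circ(y-z^{j,k})\|_Q^2+\sum_{i\in V^j}\theta^j_ih_i(y_i),\tag{5}$$
such that $z^{k+1}=\sum_j\pi_j\,\theta^j\circ z^{j,k+1}$ satisfies $a^Tz^{k+1}=b$.

3. Set $x^{k+1}=(1-\tau_k)x^k+\tau_kz^{k+1}$.

**End For**

---

Given $g^k$ and $\nu$, subproblem (5) uses only the data of one working set. The price maximizes a concave function of one variable, so the search for it requires the processors to exchange only scalars. There is no search when $a=0$. In `CoJac` each subproblem must satisfy the linear constraint by itself. Here the price takes that role, so PIP is not needed for convergence.

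**Proposition 3.3** *Under Assumption 1, Step 2 can always be carried out and all the points $x^k,w^k,z^k$ are feasible.*

*Proof* See Appendix A. □

## 4 Convergence results

We begin with the upper bound.

**Proposition 4.1** *Under Assumption 1, Algorithm* `AcJac` *satisfies, for $k\ge1$,*

$$f(x^k)-f^*\le\frac{4\beta_1\,(f(x^0)-f^*)+2\beta_2L\|x^0-x^*\|^2}{(k+1)^2}.\tag{6}$$

*Suppose that $\mu>0$. With the weights of Proposition 3.2 and periodic restarts, the gap is reduced by a factor $\varepsilon\in(0,1)$ within*

$$\big(8+12\,\sigma_+(\mathcal W)\sqrt\kappa\big)\,\lceil\log_2(1/\varepsilon)\rceil\tag{7}$$

*iterations. If $h=0$ and there are no finite bounds, then $\sigma_+$ can be replaced by $\sigma$.*

*Proof* See Appendix A. □

For the lower bounds it suffices to consider $h=0$, $a=0$, $b=0$ and the starting point $0$. A nonzero $a$ could be placed on extra variables that are not coupled to the others.

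**Definition 4.2** (*$\Gamma$-bounded method*) A $\Gamma$-bounded method builds finite sets of vectors $\mathcal Z^k$, starting from $\mathcal Z^0=\{0\}$. A vector is *available* at iteration $k$ if it is a finite sum of terms of the forms

$$\theta\circ z,\qquad\theta\circ Q(\theta'\circ z)/L,\qquad\theta\circ c/L\qquad(z\in\mathcal Z^k,\ \|\theta'\|_\infty\le1),$$

in which the norms $\|\theta\|_\infty$ add up to at most $\Gamma$. The iterate $x^k$ is any feasible available vector. The set $\mathcal Z^{k+1}$ consists of available vectors and of the outputs of any number of local operations. We distinguish two types of method.

*Type J.* A local operation projects an available vector $p$ on $\mathcal F$, or solves

$$\min\big\{\tfrac12y^T(Q+\rho I)y-(L+\rho)p^Ty:\ y\in\mathcal F,\ y_i=0\text{ for }i\notin V\big\},\tag{8}$$

where $p$ is available, $\rho\ge0$, and $V$ is contained in a working set.

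*Type S.* A local operation returns $\Phi(p^1_W,\dots,p^m_W)$, extended by zero outside $W$. Here $W\in\mathcal W$, the vectors $p^1,\dots,p^m$ are available, and $\Phi$ is any map such that:

(i) $\Phi(0)=0$ and $\|\Phi(p)-\Phi(\bar p)\|\le\sum_\ell\Gamma_\ell\|p^\ell-\bar p^\ell\|$, with $\sum_\ell\Gamma_\ell\le\Gamma$;

(ii) $\Phi(Up^1,\dots,Up^m)=U\Phi(p^1,\dots,p^m)$ for every block diagonal orthogonal matrix $U$ with $U^TQ_{WW}U=Q_{WW}$.

All coefficients and choices may depend on the problem in any way. Thus line searches and the exchange of scalars are free.

Type J includes `CoJac` with exact minimizations, when the new iterate is the best trial point or a convex combination of the trial points. It also allows proximal terms and momentum. In type S, condition (ii) says that a processor does not distinguish directions which its own submatrix does not distinguish. The amount of local work is unlimited and $\Phi$ may be nonlinear. Without bounds, solving (8) is an operation of type S as soon as $\Gamma\ge\kappa$.

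The next proposition is the main result.

**Proposition 4.3** *Let $\mathcal W$ be any family, and let $\kappa\ge8$, $\Gamma\ge\max\{n,\kappa\}$ and $\bar k\ge0$. Consider either of the following cases:*

(i) *$s=\sigma_+(\mathcal W)$, $\mathcal F=\{x\ge0\}$, and methods of type J;*

(ii) *$s=\sigma(\mathcal W)$, no bounds, and methods of type S.*

*If $s\sqrt\kappa\ge110$, then there are block dimensions and a quadratic objective satisfying Assumption 1 with $L/\mu=\kappa$, on which every $\Gamma$-bounded method of the given type satisfies*

$$f(x^k)-f^*\ \ge\ \frac1{84}\exp\Big(-\frac{700\,(k+1)\log_2\Gamma}{s\sqrt\kappa}\Big)\,\big(f(0)-f^*\big)\qquad\text{for all }k\le\bar k.\tag{9}$$

*Proof* See Appendix A. □

On these problems the restarted `AcJac` belongs to the corresponding class. Indeed, (5) is an instance of (8) in the variable $\theta^j\circ y$. Its coefficients are controlled by the restart period and by $\|\theta^j\|_\infty^2\le(\beta_1+\beta_2)/\pi_j$. Hence $\Gamma$ can be taken polynomial in $n$, $M$ and $\kappa$. For such $\Gamma$, the rates in (7) and (9) differ by a factor $O(\log(nM\kappa))$, whatever the family.

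## 5 Families of working sets

### 5.1 Families with a large defect

**Proposition 5.1** *The following bounds hold.*

(i) *If $\mathcal W$ has overlap $r$ and $|W^j|\le n/2$ for all $j$, then $\sigma^2\ge n/(8r)$.*

(ii) *If the indices are split into $2m\ge4$ equal cells and $\mathcal W$ consists of all unions of two cells, then $\sigma^2\ge n/12$.*

(iii) *If $4$ divides $n$ and each working set consists of at most $n/2$ cyclically consecutive indices, then $\sigma^2\ge n/16$.*

*Proof* Let $S$ be a random nonempty set of indices. We test the matrix in (2) on the normalized indicator of $S$ and take expectations. This gives

$$\sigma^2\ge\min_j\mathbb E\big[\,|S|\cdot\mathbb I\{S\cap W^j=\emptyset\}\big].$$

For (i), call the sum of the cardinalities in a group of working sets its size. Start with one group per set, and merge two groups as long as their sizes add up to at most $n/2$. At the end there are $G\ge2$ groups, and any two have total size above $n/2$. Hence $G<4r$. Let $S$ be the complement of the union of a uniformly chosen group. Then $|S|\ge n/2$, so $\sigma^2\ge n/(2G)$.

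For (ii), let $S$ be the union of $m$ random cells. It misses two given cells with probability $(m-1)/(4m-2)\ge1/6$.

For (iii), cut the cycle into four equal arcs and let $S$ be a random one. Each working set misses at least one arc. □

Case (ii) with cells of size one is the family of all pairs suggested in [8]. Case (iii) is the usual overlap of neighbouring sets. In both cases the methods of Definition 4.2 gain at most a logarithmic factor over $\sqrt{n\kappa}$, however large the overlap is.

### 5.2 Projective planes and expanders

Let $M\le n$ and split the indices into $M$ cells, each of size at most $2n/M$. Let $A$ be an $M\times M$ matrix of nonnegative integers whose row and column sums all equal $r$. Define $W^j$ as the union of the cells $\ell$ with $A_{j\ell}>0$.

**Proposition 5.2** *Put $\pi_j=1/M$, and put $\theta^j_i=(M/r)A_{j\ell}$ for $i$ in cell $\ell$. This is a nonnegative weight system with*

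$$\beta_1=1,\qquad\beta_2=\frac{2n}{r^2}\Big\|A-\frac rM\mathbf 1\mathbf 1^T\Big\|^2,$$

*and $\sigma_+^2\le\beta_2$.*

*Proof* The column sums give $\sum_j\pi_j\theta^j=\mathbf 1$. For $\xi\in\mathbb R^n$, let $\zeta_\ell$ be the sum of its entries over cell $\ell$. Then $\|\zeta\|^2\le(2n/M)\|\xi\|^2$, and

$$\sum_j\pi_j\big((\theta^j-\mathbf 1)^T\xi\big)^2=\frac M{r^2}\Big\|\Big(A-\frac rM\mathbf 1\mathbf 1^T\Big)\zeta\Big\|^2\le\beta_2\|\xi\|^2.$$

This bounds (2). Adding $\mathbf 1\mathbf 1^T$ gives (4). □

Let $A$ be the incidence matrix of a projective plane of prime power order $m$. Then $M=m^2+m+1$, $r=m+1$ and $A^TA=mI+\mathbf 1\mathbf 1^T$. The family satisfies PIP and has $\sigma_+^2\le2n/r$.

The family of Proposition 5.1(ii) also satisfies PIP, and also has order $m^2$ sets of size about $n/m$. Yet, up to a logarithm, it needs $\sqrt m$ times as many iterations in the worst case. So the number and size of the working sets do not determine the rate, even under PIP.

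For other parameters we use the theorem of [12] that bipartite Ramanujan multigraphs exist for every size and every degree $r\ge3$. It provides a matrix $A$ with $\|A-\frac rM\mathbf 1\mathbf 1^T\|^2\le4(r-1)$. Together with Proposition 5.1(i), this gives the best possible use of a given overlap.

**Corollary 5.3** *Let $r\ge3$ be an integer and $4r\le M\le n$. Among families of $M$ sets of size at most $n/2$ with overlap at most $r$, the least values of $\sigma^2$ and $\sigma_+^2$ both lie between $n/(8r)$ and $8n/r$.*

For SVM training, with scalar blocks and a kernel that is only semidefinite, (6) applies with $\beta_1=1$ and $\beta_2L=8nL/r$. The latter constant takes the place of $\|Q\|\le nL$ in the accelerated gradient bound.

### 5.3 Distributed minimization of a sum

Let $F_1,\dots,F_M$ be $\mu_0$-strongly convex functions on $\mathbb R^d$ with $L_0$-Lipschitz gradients. They need not be quadratic or related to each other. The dual of $\min_w\sum_iF_i(w)$ is Problem (1) with $n=M$, no constraints, and

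$$f(x)=\frac1{M\mu_0}\Big\|\sum_ix_i\Big\|^2+\sum_ih_i(x_i),\qquad h_i=\Big(F_i-\frac{\mu_0}4\|\cdot\|^2\Big)^*.$$

Here $L=2/(M\mu_0)$ and $\mu_h=1/L_0$. The primal point $w=-2\sum_ix_i/(M\mu_0)$ satisfies $\frac{M\mu_0}4\|w-w^*\|^2\le f(x)-f^*$.

Store each $F_i$ on at most $r$ of $M\ge4r$ machines, according to a Ramanujan matrix. Then $\beta_2\kappa\le16L_0/(r\mu_0)$. By (6) and restarts,

$$O\Big(\Big(1+\sqrt{L_0/(r\mu_0)}\Big)\log(1/\varepsilon)\Big)$$

communication rounds reduce the dual gap by a factor $\varepsilon$. A machine sends one vector per round, and at most $r$ vectors at a restart. Without replication, order $\sqrt{L_0/\mu_0}\,\log(1/\varepsilon)$ rounds are necessary in the model of [1].

## 6 Conclusions

For Problem (1), the conic defect determines up to a logarithm how fast a Jacobi-type method with bounded coefficients can be on a given family. Overlap $r$ can reduce the worst-case number of iterations by a factor of order $\sqrt r$. Whether it does depends on how the sets intersect, and PIP alone does not guarantee it.

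The upper bound relies on the coupling between blocks being convex and quadratic, so it does not reach the general objectives of [8]. We have no lower bound for scalar blocks or for methods with unbounded coefficients. When bounds are present and arbitrary local computations are allowed, our results leave a possible gap between $\sigma$ and $\sigma_+$. For the families in Proposition 5.1(ii), (iii) and for the planes and expanders of Sect. 5.2, that gap is only a constant factor, provided the sets contain at most $n/2$ blocks.

## Appendix A: Proofs of the convergence results

*Proof of Proposition 3.2* We treat $\sigma$. Every step preserves nonnegativity, so the same proof applies to $\sigma_+$.

Put $s^2=\frac98\sigma^2$ and choose $(\pi_j,\theta^j)$ whose value in (2) is at most $s^2$. Let $\bar\theta=\sum_j\pi_j\theta^j$. Then

$$\sum_j\pi_j(\theta^j-\bar\theta)(\theta^j-\bar\theta)^T+(\mathbf 1-\bar\theta)(\mathbf 1-\bar\theta)^T\preceq s^2I.$$

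Set $\tilde\theta^j_i=\theta^j_i/\max\{1,\bar\theta_i\}$. The covariance matrix of these vectors is still at most $s^2I$. Their mean is $\mathbf 1-\delta$, where $\delta=(\mathbf 1-\bar\theta)_+$ and $\|\delta\|\le s$. Therefore

$$\sum_j\pi_j\tilde\theta^j(\tilde\theta^j)^T\preceq2\,\mathbf 1\mathbf 1^T+3s^2I.$$

Take the pairs $(\pi_j/2,\,2\tilde\theta^j)$ with $\pi_j>0$. For each $i$ with $\delta_i>0$, add the pair

$$\Big(\frac{\delta_i^2}{2\|\delta\|^2},\ \frac{2\|\delta\|^2}{\delta_i}\,e_i\Big),$$

where $e_i$ is the $i$th unit vector. The added pairs contribute $\delta$ to the mean and at most $2s^2I$ to the second moment. So (4) holds with constants $(4,8s^2)=(4,9\sigma^2)$.

Finally, replace each pair $(\pi,\theta)$ by $(\pi',\pi\theta/\pi')$, where $\pi'=\pi/2+1/(2M+2n)$. The total mass stays at most one, the mean is unchanged, and the second moment at most doubles. □

*Proof of Proposition 3.3* For a list of copies $Y=(y^j)$, define

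$$\Lambda Y=\sum_j\pi_j\,\theta^j\circ y^j,\qquad H(Y)=\sum_j\pi_j\sum_{i\in V^j}\theta^j_ih_i(y^j_i),\qquad\|Y\|_*^2=\sum_j\pi_j\|\theta^j\circ y^j\|_Q^2.$$

Let $\mathcal Y$ be the polyhedron of lists that satisfy the bounds and $a^T\Lambda Y=b$. Admissibility, (4) and convexity give

$$\Lambda\mathcal Y\subseteq\mathcal F,\qquad h(\Lambda Y)\le H(Y),\qquad\|\Lambda Y\|_Q\le\|Y\|_*.\tag{10}$$

Suppose that $Z^k=(z^{j,k})$ lies in $\mathcal Y$, as it does for $k=0$. Consider

$$\min_{Y\in\mathcal Y}\ (g^k)^T\Lambda Y+H(Y)+\frac{\tau_k}2\|Y-Z^k\|_*^2.\tag{11}$$

By Assumption 1, either the objective is strongly convex or $\mathcal Y$ is compact. So a solution exists. The objective is convex and finite and the constraints are affine, so the equality constraint has a multiplier $\nu$ [19, Theorem 28.2].

The Lagrangian separates into the problems (5). Hence Step 2 can be carried out, and it returns a solution $Z^{k+1}$ of (11). Feasibility of the iterates follows from (10). □

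*Proof of Proposition 4.1* Let $f_0=f-h$, and let $\ell_k$ be its linearization at $w^k$. Let $X^*=(x^*_{V^j})$, so that $X^*\in\mathcal Y$, $\Lambda X^*=x^*$ and $H(X^*)=h(x^*)$. Put $R_k=\|X^*-Z^k\|_*^2$. Optimality in (11) gives

$$\ell_k(z^{k+1})+H(Z^{k+1})+\frac{\tau_k}2\|Z^{k+1}-Z^k\|_*^2\le\ell_k(x^*)+h(x^*)+\frac{\tau_k}2(R_k-R_{k+1}).$$

We have $x^{k+1}-w^k=\tau_k\Lambda(Z^{k+1}-Z^k)$ and $\ell_k\le f_0$. Hence (10) and the convexity of $h$ yield

$$f(x^{k+1})\le(1-\tau_k)f(x^k)+\tau_k\Big[\ell_k(z^{k+1})+H(Z^{k+1})+\frac{\tau_k}2\|Z^{k+1}-Z^k\|_*^2\Big].$$

With $\Delta_k=f(x^k)-f^*$, the two inequalities give

$$\Delta_{k+1}\le(1-\tau_k)\Delta_k+\frac{\tau_k^2}2(R_k-R_{k+1}).$$

Since $\tau_0=1$ and $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$, dividing by $\tau_k^2$ and summing gives $\Delta_k\le2R_0/(k+1)^2$.

Let $d=x^*-x^0$. The $n\times n$ matrix $K$ with entries $d_i^TQ_{ii'}d_{i'}$ is positive semidefinite. By (4),

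$$R_0=\sum_j\pi_j(\theta^j)^TK\theta^j\le\beta_1\mathbf 1^TK\mathbf 1+\beta_2\operatorname{tr}K\le\beta_1\|d\|_Q^2+\beta_2L\|d\|^2.$$

The optimality of $x^*$ implies $2\Delta_0\ge\|d\|_Q^2+\mu_h\|d\|^2$. This proves (6).

If $\mu>0$, it also gives $\Delta_k\le4(\beta_1+\beta_2\kappa)\Delta_0/(k+1)^2$. With constants $(8,18\sigma_+^2)$, the gap is halved after $\lfloor8+12\sigma_+\sqrt\kappa\rfloor$ iterations. Restarting from the last iterate gives (7). When $h=0$ and there are no bounds, the system with constants $(8,18\sigma^2)$ is admissible. □

The two hard problems of Proposition 4.3 have a common structure, which we analyze first. Put

$$L=8,\qquad\mu=8/\kappa\le1,\qquad\eta=\sqrt\mu/s\le\sqrt8/110,$$

and fix an integer $T\ge41(\bar k+1)\log_2\Gamma+1/\eta$.

The space of each block will be an orthogonal sum of *layers* $t=0,\dots,T$. We write $x^{(t)}$ for the component of $x$ in layer $t$. The objective will be

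$$f(x)=\frac{s^2}2\sum_{t=1}^T(\alpha_{t-1}-\alpha_t)^2-\alpha_0+\sum_{t=0}^Tq_t(x^{(t)}).\tag{12}$$

Here $\alpha_t=\alpha_t(x)$ is a linear functional of $x^{(t)}$ of norm one, and $q_t\ge\frac\mu2\|\cdot\|^2$ is a quadratic form. When $\mathcal F=\{x\ge0\}$, the layers are groups of coordinates and $\alpha_t\ge0$ on $\mathcal F$. We measure the progress along the layers by one of the norms

$$|x|=\Big(\sum_t4^t\|x^{(t)}\|^2\Big)^{1/2}\qquad\text{or}\qquad|x|=\sum_t2^{t/4}\|x^{(t)}\|.\tag{13}$$

**Proposition A.1** *Suppose that a problem of the form* (12) *has the following properties:*

(a) *$\|Q_{ii}\|\le8$ for all $i$;*

(b) *each layer $t$ contains a feasible vector with $\alpha_t=1$ and $q_t\le\mu$;*

(c) *in one of the norms* (13)*, the output of each local operation is at most $14\Gamma$ times its largest input.*

*Then* (9) *holds.*

*Proof* We first locate the solution. Let $\gamma_t/2$ be the least value of $q_t$ over the feasible vectors of layer $t$ with $\alpha_t=1$. Then $\mu\le\gamma_t\le2\mu$. By homogeneity, $f(x)\ge\varphi(\alpha(x))$ on $\mathcal F$, where

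$$\varphi(\alpha)=\frac{s^2}2\sum_{t=1}^T(\alpha_{t-1}-\alpha_t)^2-\alpha_0+\frac12\sum_{t=0}^T\gamma_t\alpha_t^2.$$

Equality can be attained for every $\alpha\ge0$.

Define $G_T=\gamma_T$ and $G_{t-1}=\gamma_{t-1}+s^2G_t/(s^2+G_t)$. Eliminating $\alpha_T,\dots,\alpha_1$ in turn shows that the minimizer of $\varphi$ satisfies

$$\alpha_0^*=1/G_0,\qquad\alpha_t^*=\alpha_{t-1}^*\,s^2/(s^2+G_t).$$

It is positive, so $f^*=\min\varphi=-\alpha_0^*/2$. Since $2\eta^2+3\eta/(1+3\eta)\le3\eta$, backward induction gives $G_t\le3\eta s^2$. Using also $3\eta\le(\ln2)/8$ and $\eta s^2=s\sqrt\mu\le\sqrt n$, we get

$$f(0)-f^*\le\tfrac32\eta s^2(\alpha_0^*)^2,\qquad\alpha_t^*\ge\alpha_0^*e^{-3\eta t}\ge\frac{2^{-t/8}}{3\sqrt n}.\tag{14}$$

Next we bound the progress of the method. By (a), $\|Q\|\le nL$. By (12), $Q$ couples only equal or adjacent layers. Hence both norms in (13) satisfy

$$|Qx|\le4nL|x|,\qquad|\theta\circ x|\le\|\theta\|_\infty|x|,\qquad|c|=1.$$

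Let $m_k=\max\{1,\max_{z\in\mathcal Z^k}|z|\}$. Available vectors have norm at most $4n\Gamma m_k$. By (c), $m_{k+1}\le56n\Gamma^2m_k\le\Gamma^5m_k$. It follows that $|x^k|\le\Gamma^{5k+3}$.

Take $t=\lceil40(k+1)\log_2\Gamma\rceil$, and write $\alpha_{\ge t}=(\alpha_t,\dots,\alpha_T)$. By (14),

$$\|\alpha_{\ge t}(x^k)\|\le2^{-t/4}|x^k|\le2^{-t/8}\Gamma^{-2}\le\tfrac12\|\alpha^*_{\ge t}\|.$$

Since $T-t\ge1/\eta$, summing a geometric series gives $\|\alpha^*_{\ge t}\|^2\ge(\alpha_0^*)^2e^{-6\eta t}/(7\eta)$. The function $\varphi$ is $\mu$-strongly convex and $\mu=\eta^2s^2$. Therefore

$$f(x^k)-f^*\ge\frac\mu8\|\alpha^*_{\ge t}\|^2\ge\frac{\eta s^2(\alpha_0^*)^2}{56}e^{-6\eta t}\ge\frac{e^{-6\eta t}}{84}\big(f(0)-f^*\big).$$

Finally, $t\le41(k+1)\log_2\Gamma$, $\eta=\sqrt8/(s\sqrt\kappa)$ and $6\cdot41\sqrt8<700$. This gives (9). □

In both parts of Proposition 4.3 we take optimal vectors $v_i$ from Proposition 2.2. We put $v=\sum_iv_i$ and $\hat v_i=v_i/\|v_i\|$, with $\hat v_i=0$ if $v_i=0$. Note that $s\le\|v\|\le\sqrt n$.

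*Proof of Proposition 4.3(i)* Block $i$ has two nonnegative variables $y_{it},z_{it}$ in layer $t$. Define (12) by

$$\alpha_t=\frac1{\sqrt n}\sum_iy_{it},\qquad q_t=\frac12\Big\|\alpha_tv-\sum_iz_{it}\hat v_i\Big\|^2+\frac\mu2\|x^{(t)}\|^2.$$

If $x$ is supported on one block, then $x^TQx\le(4s^2/n+2+\mu)\|x\|^2$, so (a) holds. The choice $y_{it}=1/\sqrt n$, $z_{it}=\|v_i\|$ cancels the first term of $q_t$ and gives (b).

No single working set can make this cancellation. Indeed, if $x\ge0$ is supported on a working set, the conic form of (3) gives

$$2q_t(x^{(t)})\ge s^2\alpha_t^2+\mu\|x^{(t)}\|^2.\tag{15}$$

We verify (c) for the first norm in (13). The projection on $\mathcal F$ does not increase this norm. Let $x$ solve (8). By complementarity, the coordinatewise product of $x$ and $(Q+\rho I)x-(L+\rho)p$ is zero. Multiply the coordinates of layer $t$ by $4^t$ and sum. With $\tilde\alpha_t=2^t\alpha_t$, we obtain

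$$s^2\sum_{t=1}^T\Big(\tilde\alpha_{t-1}^2+\tilde\alpha_t^2-\frac52\tilde\alpha_{t-1}\tilde\alpha_t\Big)+\sum_{t=0}^T4^t\cdot2q_t(x^{(t)})+\rho|x|^2\le(L+\rho)|x|\,|p|.$$

The first term is at least $-\frac{s^2}2\sum_t\tilde\alpha_t^2$. By (15), the second is at least $s^2\sum_t\tilde\alpha_t^2+\mu|x|^2$. Hence

$$|x|\le\frac{L+\rho}{\mu+\rho}|p|\le\kappa|p|\le\Gamma|p|,$$

and Proposition A.1 applies. □

*Proof of Proposition 4.3(ii)* A processor with unlimited local work could follow the chain of part (i) to its end. We therefore add branches that it cannot tell from the chain.

*The problem.* Let $E=\mathbb Re_0\oplus\mathbb R^n$, where the unit vector $e_0$ is orthogonal to all the $v_i$. Put $w=se_0+v$ and

$$\mathcal H=\bigoplus_{t=0}^TE^{\otimes t},\qquad\omega_t=e_0^{\otimes t},$$

where $E^{\otimes0}=\mathbb R$ and $\omega_0=1$. For $e\in E$, let $S_e\xi=\xi\otimes e$ on tensors of length less than $T$, and let $S_e=0$ on tensors of length $T$. Thus $\|S_e\|\le\|e\|$.

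Let $P_t$ be the orthogonal projector on the span of the tensors $\omega_t\otimes\xi$, and let $P_{T+1}=0$. Layer $t$ is the range of $P_t-P_{t+1}$.

Block $i$ is $x_i=(y_i,z_i)\in\mathcal H\times\mathcal H$. Operators on $\mathcal H$ act on $x$ through all these components. Put $\bar y=n^{-1/2}\sum_iy_i$ and $\alpha_t=\langle\omega_t,\bar y\rangle$, and define

$$Bx=S_w\bar y-s(\bar y-\alpha_0\omega_0)-\sum_iS_{\hat v_i}z_i,\qquad f(x)=\frac12\|Bx\|^2+\frac\mu2\|x\|^2-\alpha_0.$$

On one block we have $\|Bx\|\le(1+\sqrt2)\|y_i\|+\|z_i\|\le\sqrt7\|x\|$. So (a) holds.

To obtain the form (12), let $y'=\bar y-\sum_t\alpha_t\omega_t$. Then

$$Bx=s\sum_{t=1}^T(\alpha_{t-1}-\alpha_t)\omega_t+B'x,\qquad B'x=s(S_{e_0}y'-y')+S_v\bar y-\sum_iS_{\hat v_i}z_i.$$

The map $B'$ preserves the layers, and its range is orthogonal to every $\omega_t$. So (12) holds with $q_t=\frac12\|B'\cdot\|^2+\frac\mu2\|\cdot\|^2$. The vector with $y_i=\omega_t/\sqrt n$ and $z_i=\|v_i\|\omega_t$ has $B'x=0$ and $\|x\|^2=2$. This gives (b).

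*The symmetries.* Fix $W\in\mathcal W$. Let $\Pi$ be the orthogonal projector on $E_W=\operatorname{span}(\{w\}\cup\{v_i:i\in W\})$. Let $d$ be the distance from $v$ to $\operatorname{span}\{v_i:i\in W\}$. By (3), $d\ge s$, and so

$$\|\Pi e_0\|^2=\frac{s^2}{s^2+d^2}\le\frac12.$$

For $1\le t<t'\le T$, define an orthogonal map $U_{t,t'}$ of $\mathcal H$ as follows. On tensors in the range of $P_t$ of length at least $t'$, it applies the reflection $2\Pi-I$ to the factor in position $t'$. On the orthogonal complement of those tensors it is the identity.

This map commutes with $S_e$ for every $e\in E_W$. On the range of $P_t$, this holds because the reflection fixes $e$. If $P_t\xi=0$, then $P_tS_e\xi$ has length $t<t'$, so both $\xi$ and $S_e\xi$ are fixed. The map also fixes $\omega_0$.

It follows that $BU_{t,t'}x=U_{t,t'}Bx$ for $x$ supported on $W$. Hence $U_{t,t'}$ leaves $Q_{WW}$ invariant.

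Suppose that $\xi$ is fixed by $U_{t,t'}$ for all $t'>t$. Then the factors of $P_t\xi$ after position $t$ lie in $E_W$. Consequently

$$\|P_{t'}\xi\|\le\|\Pi e_0\|^{t'-t}\|\xi\|\le2^{-(t'-t)/2}\|\xi\|\qquad(t'\ge t).\tag{16}$$

*Property* (c). We use the second norm in (13). Let $\Phi$ be a local operation on $W$ with input $p=(p^1_W,\dots,p^m_W)$. Since $P_0=I$ and $\Phi(0)=0$,

$$\Phi(p)=\sum_{t=0}^TD_t,\qquad D_t=\Phi\big((I-P_{t+1})p\big)-\Phi\big((I-P_t)p\big).$$

Both arguments in $D_t$ are fixed by all the maps $U_{t+1,t'}$. By condition (ii) of Definition 4.2, so is $D_t$. Then (16) gives

$$|D_t|\le2^{(t+1)/4}\|D_t\|\sum_{j\in\mathbb Z}2^{-|j|/4}\le14\cdot2^{t/4}\|D_t\|.$$

By condition (i), $\|D_t\|\le\sum_\ell\Gamma_\ell\|(p^\ell)^{(t)}\|$. Summing over $t$ yields

$$|\Phi(p)|\le14\sum_\ell\Gamma_\ell|p^\ell|\le14\Gamma\max_\ell|p^\ell|.$$

So (c) holds, and Proposition A.1 completes the proof. □
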